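\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\title{Short Proofs of Two Theorems on Choosing a Winner in a Debate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the debate games of Heckett and Conitzer, a principal commits to a rule for deciding between two agents whose available arguments depend on a hidden state. We give short, self-contained proofs of their common knowledge error bound and their NP-completeness theorem, both at full strength. The error bound follows from one moment computation, which also shows that the sum in their bound can be replaced by its largest term. The same computation gives a closed form: in a common knowledge distinguishing debate game where the desired winner always has at least $m$ non-default actions and the desired loser at most $n$, with $r=m/n>1$, some rule has error at most $r^{-\frac14\log_2 r}$. The hardness of deciding whether a zero-error rule exists follows, for all three of their classes of games, from one reduction in which the desired winner holds a clause and the desired loser holds its negated literals.
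\end{abstract}

\section{Introduction}

A judge who cannot investigate a question directly can still ask two opposed experts for evidence. Even when both can produce something, the expert who is right may have far more to choose from, and a well-chosen rule can turn that freedom of choice into a win. How reliable can such a rule be, and how hard is it to tell whether a flawless one exists? Heckett and Conitzer~\cite{HC} formalized these questions and answered them with an error bound and an NP-completeness theorem. In this paper, we give simpler proofs of both.

{\bf Running example.} We borrow the example of~\cite{HC}. Two economists disagree about the minimum wage. One has 32 historical precedents on their side and the other has 8. Both economists know all of these precedents, but the politician judging them does not know who has more. Each economist submits four precedents, so one has $\binom{32}{4}=35960$ possible submissions and the other has $\binom{8}{4}=70$. Heckett and Conitzer evaluate their bound by computer, at a tuned list of parameters, to show that some rule errs with probability at most $3.5\cdot 10^{-5}$. We will obtain $10^{-6}$ by hand.

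\subsection{Related Work}

{\em Debate as mechanism design} goes back at least to Glazer and Rubinstein~\cite{GR}, who sought rules that minimize a listener's chance of a mistake. The complexity of the corresponding problem with a single speaker is studied in~\cite{HMP}. The closest work to ours is~\cite{HC}, which contains the only earlier proofs of the two theorems that we know of. We take from it the model, the notion of a perfect action, the choice of SAT as a source of hardness, and the random policy that highlights actions. Our contributions are a different analysis of that policy and a different reduction. We assume none of the results of~\cite{HC}.

{\em Random tournaments} were used by Erd\H{o}s~\cite{Erdos} to find a player who beats every member of a small set, and his calculation underlies the highlighting policy. Ben Daniel~\cite[Appendix H.3]{BD} studies a related quantity, the probability that a random sample dominates a tournament, and an exponent of the same form as in our Corollary~\ref{closed} appears there. Bounding a function of an independent sum by an exponential is the standard device behind Chernoff's inequality~\cite{Chernoff}.

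{\em Restricted satisfiability} supplies the first step of our reduction, the standard rewriting that makes each clause all positive or all negative (the hardness of such formulas is due to Gold~\cite{Gold}). The property we need from it is a weak form of the linearity condition of~\cite{PSZ}. We prove that property directly, so the only complexity result we assume is the NP-hardness of satisfiability for formulas in conjunctive normal form (SAT)~\cite{Cook}.

\subsection{Our Results}

We first prove that deciding whether a zero-error policy exists is NP-complete for each of the three classes of debate games, with the game given explicitly~\cite[Theorem 4.6]{HC}. The original proof reduces SAT to general games and then reduces general games to distinguishing games, with injectivity checks at both stages and a case analysis of the default action. We build one game whose actions are literals and whose scenarios are clauses, and it serves for all three classes.

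We then prove the error bound for common knowledge distinguishing debate games~\cite[Theorem 5.1]{HC}, for every admissible choice of its parameters. The original proof counts the highlighted actions of both agents, divides the possible pairs of counts into a grid, and estimates each cell using a lower and an upper binomial tail bound. We count only the desired loser's highlighted actions and compute one exponential moment of that count (Theorem~\ref{moment}). This takes no grid and no tail bounds. Choosing the order of the moment then gives the original bound with its sum replaced by a single term (Theorem~\ref{full}). Choosing the highlighting rate as well gives the closed form in the abstract (Corollary~\ref{closed}). We do not revisit the private information error bounds of~\cite{HC}, whose proofs are already short.

\section{Setups}

We recall the model of~\cite{HC}. Two agents each take one action, simultaneously, and each wants to be declared the winner. A default action $\delta$ is always available to both, and it is not counted as a member of the action sets below.

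\begin{definition}
A \textit{common knowledge debate game} (CKDG) consists of finite action sets $A_1,A_2$, a finite set $S$ of scenarios with a distribution $P$, sets $C_i(s)\subseteq A_i$, and real utilities $u(i,s)$, for $i\in\{1,2\}$ and $s\in S$. The actions \textit{available} to agent $i$ in scenario $s$ are $C_i(s)\cup\{\delta\}$. We call $s$ \textit{relevant} if $P(s)>0$ and $u(1,s)\neq u(2,s)$. In that case, the agent with the larger $u(i,s)$ is the \textit{desired winner} and the other is the \textit{desired loser}.
\end{definition}

\begin{definition}
A \textit{policy} is a table that gives, for each pair in $(A_1\cup\{\delta\})\times(A_2\cup\{\delta\})$, the probability that agent $1$ wins. Agent $2$ wins otherwise. Restricting the table to the actions available in $s$ gives a zero-sum game. The \textit{error} of the policy is the sum, over relevant $s$, of $P(s)\,|u(1,s)-u(2,s)|$ times the desired loser's winning probability under optimal play in that game. A policy is \textit{perfect} if its error is zero.
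\end{definition}

In the other two classes, a fair coin decides which agent takes which role.

\begin{definition}
A \textit{common knowledge distinguishing debate game} (CKDDG) is a tuple $(A,S,P,C_w,C_l)$, where $A$ and $S$ are finite, $P$ is a distribution on $S$, and $C_w(s),C_l(s)\subseteq A$. Its policies and errors are those of the following \textit{induced} CKDG. Both action sets are $A$, and there is a scenario $(i,s)$ of probability $P(s)/2$ for each $i\in\{1,2\}$ and $s\in S$. In $(i,s)$, agent $i$ holds $C_w(s)$, the other agent holds $C_l(s)$, and the principal's utility is $1$ if agent $i$ wins and $0$ otherwise.
\end{definition}

\begin{definition}
A \textit{private information distinguishing debate game} (PIDDG) has the same data, scenarios $(i,s)$, and policies as a CKDDG. However, an agent observes only $i$ and their own set of actions, called their \textit{type}. An agent who plays an unavailable action loses, unless both do, in which case each wins with probability $\frac12$. For each $i$, drawing $s\sim P$ gives a zero-sum Bayesian game. The \textit{error} is the desired loser's winning probability under optimal play, averaged over these two games.
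\end{definition}

\section{Initial Observations}

Both of our proofs look for a single action that settles the debate.

\begin{definition}
Fix a policy. An action of one agent \textit{beats} an action of the other if the first agent wins with probability $1$ when the two are played. A \textit{perfect action} in a relevant scenario is an available action of the desired winner that beats every available action of the desired loser.
\end{definition}

\begin{remark}
\label{noperfect}
In a CKDDG, a scenario with a perfect action contributes nothing to the error. Hence the error is at most the probability that the scenario $(i,s)$ has no perfect action.
\end{remark}

For zero error, perfect actions are also necessary. The common knowledge case of this fact is used in~\cite[Appendix B]{HC}.

\begin{lemma}
\label{perfect}
A policy for a CKDG or CKDDG is perfect if and only if every relevant scenario has a perfect action. A policy for a PIDDG is perfect if and only if such actions exist and can be chosen to depend only on the desired winner's identity and type.
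\end{lemma}
\begin{proof}
Playing such actions guarantees a win. Conversely, under a perfect policy, an optimal strategy of the desired winner wins with probability $1$ against an opponent who picks an available action uniformly at random. Any action that this strategy uses with positive probability in a relevant scenario is therefore perfect there. Choose one such action for each scenario or, in a PIDDG, for each identity and type.
\end{proof}

\section{Complexity Results}

Let's have the agents argue about a clause: the desired winner may assert any of its literals, and the desired loser may deny any of them. An assertion and its denial cannot beat each other, and this will force a perfect policy to describe a consistent assignment. Throughout this section, games are given by listing their actions, scenarios, and other data explicitly.

\begin{theorem}[{\cite[Theorem 4.6]{HC}}]
\label{np}
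For each of the classes CKDG, CKDDG, and PIDDG, deciding whether a game has a perfect policy is NP-complete.
\end{theorem}
\begin{proof}
Rounding every entry of a policy down to $0$ or $1$ preserves all perfect actions. By Lemma~\ref{perfect}, a table of zeros and ones therefore serves as a certificate, and the condition in the lemma can be checked directly in polynomial time. So all three problems are in NP.

For hardness, take a SAT instance. We treat clauses as sets of literals, and write $\bar a$ for the negation of a literal $a$ and $\bar s=\{\bar a:a\in s\}$. We may assume that there is at least one clause, and that no clause is empty or contains both a variable and its negation. For each variable $x$, replace $\bar x$ everywhere by a new variable $x^*$, and then add the clause $\{\bar x,\overline{x^*}\}$. The new formula is satisfiable exactly when the old one is: in one direction set $x^*=\bar x$, and in the other note that $x^*$ implies $\bar x$.

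Let $S$ be the new set of clauses. Each clause is all positive or all negative, and no positive clause contains both $x$ and $x^*$. Hence
\begin{equation}
\label{clash}
|s\cap\bar t\,|\leq 1\qquad\text{for all }s,t\in S.
\end{equation}
Let $A$ be the set of literals, let $P$ be uniform on $S$, and put
\[
C_w(s)=s,\qquad C_l(s)=\bar s.
\]
The desired winner's type is $s$ itself. So by Lemma~\ref{perfect}, this CKDDG, its induced CKDG, and the PIDDG with the same data all have the same perfect policies. We show that one exists if and only if $S$ is satisfiable.

Given a satisfying assignment, pick a true literal $a_s$ in each clause $s$. Require that $a_s$, played by either agent, beat everything in $\bar s\cup\{\delta\}$. These requirements can conflict only at an entry $(a_s,a_t)$ with $a_t\in\bar s$ and $a_s\in\bar t$. But then $s\cap\bar t$ contains both the true literal $a_s$ and the false literal $\overline{a_t}$, contradicting~\eqref{clash}. So some policy meets all the requirements, and it is perfect.

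Given a perfect policy, let $b_s$ be a perfect action in scenario $(1,s)$ if $s$ is positive, and in $(2,s)$ if $s$ is negative. Pick $a_s\in s$ with $b_s\in\{a_s,\delta\}$. Suppose that $a_s=\overline{a_t}$ for a positive $s$ and a negative $t$. Then $b_t\in\bar s\cup\{\delta\}$ and $b_s\in\bar t\cup\{\delta\}$, so agent $1$'s action $b_s$ and agent $2$'s action $b_t$ beat each other, which is impossible. We can therefore make all the literals $a_s$ true at once, and this satisfies $S$.
\end{proof}

\section{Error Bounds}

We now turn to games in which the desired winner usually has many more actions than the desired loser. For positive integers $m,n$ and $\varepsilon\in[0,1]$, call a CKDDG \textit{$(m,n,\varepsilon)$-separated} if
\[
\underset{s\sim P}{\mathbb{P}}\big[\,|C_w(s)|<m\ \text{ or }\ |C_l(s)|>n\,\big]\leq\varepsilon.
\]
We write $r=m/n$ throughout.

Following~\cite{HC}, the principal highlights actions at random and settles contests between highlighted actions by coins flipped in advance. Each highlighted action that the desired loser holds halves the chance that a given highlighted action of the desired winner is perfect. If the desired loser holds $Y$ of them, we will bound the chance of failure by a multiple of $2^{tY}$, whose expectation is simply a product over the desired loser's actions.

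\begin{theorem}
\label{moment}
For all $\alpha\in(0,1]$ and $t>0$, every $(m,n,\varepsilon)$-separated CKDDG has a policy with error at most $\varepsilon+F(\alpha,t)$, where
\[
F(\alpha,t)=\left(\frac{t}{e\alpha r}\right)^{t}e^{\alpha(2^t-1)}.
\]
\end{theorem}
\begin{proof}
Highlight each agent-action pair in $\{1,2\}\times A$ independently with probability $\alpha/n$. The default action is never highlighted. Also flip an independent fair coin for each entry of the table. If exactly one of the entry's two actions is highlighted, that action wins. Otherwise the coin names the winner.

Fix a scenario $(i,s)$ with $|C_w(s)|\geq m$ and $|C_l(s)|\leq n$. Condition on which of the desired loser's available actions are highlighted, and let $Y$ be their number. An action in $C_w(s)$ is perfect if it is highlighted for agent $i$ and wins its coin flips against those $Y$ actions. These events are independent, each with probability $2^{-Y}\alpha/n$. So the conditional probability that there is no perfect action is at most
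\[
\left(1-2^{-Y}\alpha/n\right)^m\;\leq\;\exp\left(-\alpha r2^{-Y}\right)\;\leq\;\left(\frac{t}{e\alpha r}\right)^t2^{tY}.
\]
The last step is the inequality $e^{-x}\leq\left(\frac{t}{ex}\right)^t$ for $x>0$, which holds because $x^te^{-x}$ is largest at $x=t$. By independence of the highlights,
\[
\mathbb{E}\left[2^{tY}\right]=\left(1+\frac{\alpha}{n}(2^t-1)\right)^{|C_l(s)|}\leq e^{\alpha(2^t-1)}.
\]
Thus $(i,s)$ has no perfect action with probability at most $F(\alpha,t)$. The scenarios we excluded have total probability at most $\varepsilon$. By Remark~\ref{noperfect}, the expected error of the random policy is at most $\varepsilon+F(\alpha,t)$, so some policy does at least this well.
\end{proof}

All that remains is to choose parameters. The first choice gives a closed form.

\begin{corollary}
\label{closed}
If $m>n$, every $(m,n,\varepsilon)$-separated CKDDG has a policy with error at most $\varepsilon+r^{-\frac14\log_2r}$.
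\end{corollary}
\begin{proof}
Take $t=\frac12\log_2r$ and $\alpha=t2^{-t}\in(0,1]$. Then $F(\alpha,t)\leq(e\sqrt r)^{-t}e^t=r^{-t/2}$.
\end{proof}

In the running example, $\varepsilon=0$ and $r=35960/70>2^9$, so the politician has a policy with error below $2^{-81/4}<10^{-6}$. For $\varepsilon=0$, the corollary also gives the superpolynomial decay of~\cite[Corollary 5.2]{HC}. The explicit rate obtained there is $r^{-\Theta(\log\log r)}$, although other parameters in~\cite[Theorem 5.1]{HC} would also give $r^{-\Omega(\log r)}$.

A second choice of $t$ gives the error bound of Heckett and Conitzer in full.

\begin{theorem}[{\cite[Theorem 5.1]{HC}}, strengthened]
\label{full}
Consider an $(m,n,\varepsilon)$-separated CKDDG with $m>n$. Let $\alpha\in(0,1]$, let $k,l$ be positive integers, and let
\[
1\geq\mu_1\geq\dots\geq\mu_k>0,\qquad\frac{\alpha}{\log_2r}\leq\nu_1\leq\dots\leq\nu_l.
\]
Put $\zeta_0=\xi_0=1$ and, for $1\leq i\leq k$ and $1\leq j\leq l$,
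\[
\theta_{i,j}=e^{-\mu_i\alpha r^{1-\nu_j}},\qquad
\zeta_i=e^{-\alpha r}\left(\frac{e}{\mu_i}\right)^{\mu_i\alpha r},\qquad
\xi_j=e^{-\alpha}r^{-\nu_j\log_2\left(\frac{\nu_j\log_2r}{e\alpha}\right)}.
\]
Then some policy has error at most
\[
\varepsilon+\max\left\{\theta_{1,1}\xi_0,\ \dots,\ \theta_{1,l}\xi_{l-1},\ \xi_l\right\}
\;\leq\;
\varepsilon+\sum_{i=1}^{k}\sum_{j=1}^{l}\theta_{i,j}\zeta_{i-1}\xi_{j-1}+\zeta_k+\xi_l.
\]
\end{theorem}
\begin{proof}
Every entry of the maximum is one of the nonnegative terms on the right, which gives the displayed inequality. By Theorem~\ref{moment}, it suffices to find $t>0$ such that $F(\alpha,t)$ is at most one of those entries.

For $y\geq\alpha$, let
\[
g(y)=\exp\left(-\alpha r2^{-y}\right),\qquad h(y)=e^{y-\alpha}(\alpha/y)^y.
\]
The function $g$ is increasing and at most $1$. The function $h$ is decreasing, since $(\ln h)'(y)=\ln(\alpha/y)$. With $y_0=\alpha$ and $y_j=\nu_j\log_2r$, the definitions read $\xi_j=h(y_j)$ for $j\geq0$ and $\theta_{1,j}=g(y_j)^{\mu_1}\geq g(y_j)$ for $j\geq1$.

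By the intermediate value theorem, there is a $t>0$ with $t\,2^{\alpha2^t}=\alpha r$. Put $y=\alpha2^t>y_0$. Then $t=\alpha r2^{-y}$ and $2^{-t}=\alpha/y$, so
\[
F(\alpha,t)=e^{-t}\,2^{-ty}\,e^{y-\alpha}=g(y)h(y).
\]
If $y>y_l$, this is at most $h(y_l)=\xi_l$. Otherwise $y_{j-1}<y\leq y_j$ for some $j\in\{1,\dots,l\}$, and it is at most $g(y_j)h(y_{j-1})\leq\theta_{1,j}\xi_{j-1}$.
\end{proof}

\section{Future research}

We have proved no lower bound to match Corollary~\ref{closed}. The common knowledge lower bound in~\cite[Appendix E]{HC} is positive only for $r<2$, so it leaves the question for large $r$ unanswered. Is $r^{-\Theta(\log r)}$ the best worst-case guarantee in terms of $r$ alone? If so, can a policy with several levels of highlighting improve on the constant $\frac14$?

Another direction lies between our two topics. In the games of Theorem~\ref{np}, the two agents always have equally many actions, whereas the error bounds rely on an imbalance. It would be interesting to know how the complexity of finding a nearly optimal policy depends on that imbalance.

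\end{document}
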